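# ATTRIBUTION AMBIGUITY FADES AT A UNIVERSAL RATE IN THE NUMBER OF SOURCE SUBJECTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibration-free electroencephalography (EEG) decoding rests on the hope that a large labeled cohort can replace labels from a new user. Recent work shows that one source subject may fail to do so even when all operators and observable distributions are known, because scalp signals hide how activity is divided among latent components. We determine how many subjects are needed. Subjects observe a shared latent law through known random linear operators, and the learner has a model of unlabeled latent activity with Kullback–Leibler error at most $H$. For every population in which two operators almost surely have different kernels, the minimax excess risk with $M$ exactly known labeled sources has order $\min\{1,\sqrt{(1+H)/M}\}$. The constants depend only on the observation dimension. Without a latent model, the minimax risk is exactly $1/2$ for every $M$. With a perfect one, $\Theta(\varepsilon^{-2})$ labeled subjects are necessary and sufficient for excess risk $\varepsilon$, although the target Bayes rule remains non-identifiable. The main contribution is the lower bound, which holds for each population separately and allows exact source laws and an exact target marginal.

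## 1 INTRODUCTION

The usual response to poor cross-subject transfer in EEG is to record more subjects, and the return on doing so is now being measured (Nunes de Oliveira et al., 2026; Truong et al., 2026). Such measurements cannot separate the limits of a decoder from the limits of the information in a cohort. This paper studies the second kind of limit.

Anonymous (2027) isolated it in the additive forward model. Their Oracle learner knows the labeled source law, the unlabeled target law, and the operators acting on each latent component. Two allocations of activity to components can agree on all of this and still require opposite target decisions, a phenomenon they call *attribution ambiguity*. Their example has one source and one hidden bit, and their positive result assumes Gaussian features and a correctly oriented reference. A cohort offers a different remedy, since each subject mixes the components differently. We therefore ask: *how many labeled subjects does it take to remove attribution ambiguity for a new subject?*

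We answer this question up to constants, with no parametric, independence, or smoothness assumptions. Suppose the learner's model of *unlabeled* latent activity is accurate to $H$ nats. For every diffuse population of operators (Section 3), the number of subjects needed for excess risk $\varepsilon$ is

$$\Theta_d\!\left(\frac{1+H}{\varepsilon^2}\right).$$

The law does not depend on the latent dimension or on how similar the subjects are. It also shows what unlabeled pretraining can achieve: a better latent model reduces $H$, but even a perfect one leaves $\varepsilon^{-2}$.

Section 3 shows that no finite cohort restores identifiability. Section 4 gives the lower bound, which is the main result. Section 5 gives the matching upper bound and a finite-sample version. All proofs are in Appendix A.

## 2 RELATED WORK

Impossibility results for domain adaptation exhibit indistinguishable problems with different solutions (Ben-David et al., 2010; Gulrajani & Hashimoto, 2022; Anonymous, 2027). Multi-source identifiability results remove such pairs under invertible mixing and structured change (Kong et al., 2022; Ng et al., 2025). Here mixing is non-invertible and identifiability always fails, so the object of study is the risk on a random subject.

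Random domains were studied by Blanchard et al. (2011). Dwork et al. (2025) characterize, up to logarithmic factors, how many domains are needed to learn one classifier that is acceptable on most domains. Their lower bound uses an enlarged domain family. Dwork et al. (2026) consider adversarially chosen domains. We compete with each subject's own Bayes rule, and our lower bound does not choose the population.

Non-uniqueness from finitely many projections is classical in tomography (Smith et al., 1977), and Proposition 1 adapts it to labels. Bélisle et al. (1997) study when infinitely many projections determine a law. Cholaquidis (2026) gives sharp Wasserstein stability and estimation rates for restricted directions. Wasserstein error does not control excess risk over all classifiers, and we predict a fresh projection instead of reconstructing the law.

Our upper bounds apply known techniques: information projections (Csiszár, 1975), projections in random order (Kostic & Salzo, 2021; Evron et al., 2025), and multiplicative weights (Hardt & Rothblum, 2010). In the lower bound, the idea of stacking hard instances at geometrically decreasing weights comes from Do Ba et al. (2010). Lemma 1 also follows from the dimension formula for self-similar measures of Feng & Hu (2009); we give a direct proof.

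## 3 ATTRIBUTION AMBIGUITY IN A POPULATION OF SUBJECTS

**Problem setup.** A *world* is a law $P$ of latent activity $J\in\mathbb R^p$ and a label $Y\in\{\pm1\}$. A *subject* is a rank-$d$ matrix $L\in\mathbb R^{d\times p}$, and $P_L$ is the law of $(LJ,Y)$. In the additive model of Anonymous (2027), $J=(J_1,J_2)$, the source operator is $(G,G)$, and the target operator consists of the two component maps.

Write $P^J$ for the latent marginal and $V=P(\cdot,+1)-P(\cdot,-1)$. A matrix acts on measures by pushforward. We identify a randomized classifier with its mean prediction $f:\mathbb R^d\to[-1,1]$. Its Bayes excess risk is

$$\ell_{P,L}(f)=\tfrac12\Big(\|LV\|-\int f\,d(LV)\Big),\tag{1}$$

where $\|\cdot\|$ is the total variation norm, equal to the $L^1$ norm for densities.

**Oracle information.** Sources $L_1,\dots,L_M$, with $M\ge1$, and a target $L$ are drawn independently from a known population $\Pi$. The learner receives

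$$\big(\mu,\ (L_m,P_{L_m})_{m\le M},\ L,\ LP^J\big),$$

where the probability measure $\mu$ is its model of $P^J$. Define

$$R_M(\Pi,H)=\inf_{\widehat f}\ \sup_{(P,\mu):\ \mathrm{KL}(P^J\|\mu)\le H}\ \mathbb E\,\ell_{P,L}(\widehat f).$$

The relation between $J$ and $Y$ is unrestricted. At $H=\infty$ the model carries no information, and we obtain the multi-source form of the original Oracle. At $H=0$ the latent marginal is known, so further unlabeled subjects add nothing.

**Population diversity.** Subjects with the same kernel differ only by a known change of sensor coordinates. We use three quantities:

- $\alpha$ is the mass of the non-atomic part of the law of $\ker L$.
- $u_M$ is the probability that the target kernel differs from all $M$ source kernels.
- $S_M=\sum_{m=0}^{M-1}u_m\ge1$ is the expected number of distinct source kernels.

Dominated convergence gives $u_M\to\alpha$, and hence $S_M/M\to\alpha$. We call $\Pi$ *diffuse* if $\alpha=1$, in which case $u_M=1$ and $S_M=M$. For example, $X=a_1J_1+a_2J_2$ is diffuse whenever the gain ratio $a_1/a_2$ has a continuous distribution, however narrow.

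**Proposition 1 (Non-identifiability for every cohort).** *Suppose $\ker L$ differs from $\ker L_1,\dots,\ker L_M$, and let $\delta>0$. There are two worlds with the same latent marginal and the same labeled source laws whose target Bayes rules are opposite and whose target Bayes risks are below $\delta$.*

These worlds are chosen after the subjects are known. In $R_M$, the world is fixed first. Proposition 1 therefore leaves open whether one world can be ambiguous for a typical new subject.

## 4 A LOWER BOUND FOR EVERY POPULATION

**Theorem 1 (Population-wise lower bound).** *There are constants $c_d>0$ and $C_{d,\delta}<\infty$, depending only on their subscripts, such that for every $p$, $\Pi$, $M\ge1$, $H\in[0,\infty]$, and $\delta\in(0,1/2)$,*

$$R_M(\Pi,H)\ \ge\ c_d\,\alpha\,\min\Big\{1,\sqrt{\tfrac{1+H}{S_M}}\Big\},\tag{2}$$

$$R_M(\Pi,H)\ \ge\ \alpha\big(\tfrac12-\delta\big)\qquad\text{if }H\ge C_{d,\delta}\,S_M.\tag{3}$$

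*Both bounds remain valid if the learner also receives any fixed finite number of labeled target trials.*

**The hard worlds.** We place many narrow bumps in latent space and give them random labels. Each bump occupies one of about $e^H$ candidate sites, and $\mu$ is the average over all candidates. If about $\nu\ge1$ bumps overlap in each resolution cell of a subject's observation space, the label imbalance has order $\nu^{-1/2}$. We show that this imbalance cannot be predicted once $\nu$ exceeds a constant multiple of $M/H$.

**Exact source laws.** A single exact number can encode an entire world. We use polynomial bumps, so that each subject reveals finitely many real numbers, and mix independent copies of the world with geometric weights. Each number then carries a bounded amount of information about the dominant copy.

**Lemma 1 (Self-similar masking).** *Let $\omega^{(0)},\omega^{(1)},\dots$ be i.i.d. on a finite set, let $A$ map that set into a real vector space of dimension $r$, and let $0<\gamma<1$. Then*

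$$I\Big(\omega^{(0)};\ \sum_{s\ge0}\gamma^sA(\omega^{(s)})\Big)\le r\log(1/\gamma).$$

**Exact target marginals.** A successful learner could be run on many fresh targets, and its predictions combined to locate the bumps. This would contradict Lemma 1, except that every fresh target supplies its own exact marginal. We therefore run the learner on many label assignments that share one latent marginal. Each target marginal is counted once but yields many predictions. A spectral bound, which uses only diffuseness, turns those predictions into a short list of candidate bumps.

## 5 A MATCHING GUARANTEE AND ITS FINITE-SAMPLE FORM

The learner starts from $Q_0=\mu\otimes\mathrm{Unif}\{\pm1\}$ and fits each source once:

$$\frac{dQ_m}{dQ_{m-1}}(j,y)=\frac{dP_{L_m}}{d(Q_{m-1})_{L_m}}(L_mj,y).\tag{4}$$

If the target shares its kernel with a source, its Bayes rule is known. Otherwise the learner draws $m$ uniformly from $\{0,\dots,M\}$ and uses the Bayes rule of $(Q_m)_L$. It needs neither $\Pi$, $H$, nor the target marginal.

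**Theorem 2 (Dimension-free upper bound).** *For every population,*

$$R_M(\Pi,H)\le\min\Big\{\frac{u_M}{2},\ \sqrt{\frac{2(H+\log2)\,u_M}{M+1}}\Big\}.$$

**Corollary 1 (Subject complexity).** *For every diffuse population,*

$$R_M(\Pi,H)\asymp_d\min\Big\{1,\sqrt{\tfrac{1+H}{M}}\Big\},\qquad R_M(\Pi,\infty)=\tfrac12 .$$

*For $H<\infty$ and $0<\varepsilon\le1/4$, the least $M$ with $R_M(\Pi,H)\le\varepsilon$ is $\Theta_d((1+H)/\varepsilon^2)$.*

*For an arbitrary population, $R_M(\Pi,\infty)\to\alpha/2$. For $H<\infty$, all limit points of $\sqrt M\,R_M(\Pi,H)$ lie between $c_d\sqrt{\alpha(1+H)}$ and $\sqrt{2\alpha(1+H)}$.*

The upper rate does not depend on exact laws, linearity, or noiseless sensors.

**Theorem 3 (Finite-sample guarantee).** *Let subjects be i.i.d. known Markov kernels from latent activity to observations, and suppose $\mathrm{KL}(P^J\|\mu)\le H<\infty$. Let each source provide $n$ i.i.d. labeled trials, and let $\mathcal F$ be a countable class of binary classifiers with VC dimension $v\ge1$. There is a learner using no target trials whose expected target risk exceeds that of the best member of $\mathcal F$ for that target by at most*

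$$\sqrt{\frac{2(H+\log 2)}{M}}+C\sqrt{\frac vn},$$

*where $C$ is an absolute constant.*

## 6 DISCUSSION AND CONCLUSION

Identifiability and learnability separate in this model. Almost every new subject from a diffuse population admits conflicting worlds, yet under an entropy budget no single world can keep many subjects unpredictable. The cohort size is set by that budget and the desired accuracy. Making subjects more alike does not improve the minimax order as long as their kernels remain distinct.

The results assume known operators and a shared latent law, and they are not empirical claims about EEG. The constant $c_d$ is very small and has not been optimized. The hard pairs $(P,\mu)$ have fine structure whose scale depends on $\Pi$, $M$, $H$, and the number of calibration trials, so uniform smoothness or sensor noise may allow faster rates. How many unlabeled subjects are needed to obtain the benefit of a small $H$ remains open.

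## REFERENCES

Anonymous. Attribution ambiguity can make target Bayes rules non-identifiable in EEG transfer. Submission to ICLR, 2027.

C. Bélisle, J.-C. Massé, and T. Ransford. When is a probability measure determined by infinitely many projections? *Annals of Probability*, 25, 1997.

S. Ben-David, T. Lu, T. Luu, and D. Pál. Impossibility theorems for domain adaptation. *AISTATS*, 2010.

G. Blanchard, G. Lee, and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. *NeurIPS*, 2011.

A. Cholaquidis. Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456, 2026.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3, 1975.

K. Do Ba, P. Indyk, E. Price, and D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.

C. Dwork, L. Hu, and H. Shao. How many domains suffice for domain generalization? arXiv:2506.16704, 2025.

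C. Dwork, A. Ghasemi, and L. Hu. Rural readiness: Domain generalization with adversarially chosen domains. arXiv:2610.40468, 2026.

I. Evron et al. From continual learning to SGD and back. arXiv:2504.04579, 2025.

D.-J. Feng and H. Hu. Dimension theory of iterated function systems. *Communications on Pure and Applied Mathematics*, 62, 2009.

I. Gulrajani and T. Hashimoto. Identifiability conditions for domain adaptation. *ICML*, 2022.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

L. Kong et al. Partial disentanglement for domain adaptation. *ICML*, 2022.

V. Kostic and S. Salzo. The method of Bregman projections in deterministic and stochastic convex feasibility problems. arXiv:2101.01704, 2021.

I. Ng et al. A general representation-based approach to multi-source domain adaptation. *ICML*, 2025.

J. M. Nunes de Oliveira et al. Scaling laws for EEG decoding: How much data is enough? arXiv:2609.35056, 2026.

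K. Smith, D. Solmon, and S. Wagner. Practical and mathematical aspects of the problem of reconstructing objects from radiographs. *Bulletin of the AMS*, 83, 1977.

D. Truong, K. Kokate, and A. Delorme. Scaling subjects in cross-modal alignment. arXiv:2610.09287, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## APPENDIX A: PROOFS

Section A.2 proves Proposition 1 and Lemma 1. Sections A.3–A.6 prove Theorem 1, and A.7 proves the results of Section 5.

### A.1 Notation and Conventions

Logarithms are natural, and learners are jointly measurable. Since (1) is affine in $f$, we average over a learner's internal randomness. In A.3–A.6, unmarked constants $c,C$ depend only on $d$. Asymptotic notation refers to a resolution parameter $\lambda\to\infty$ with all other parameters fixed. We use the standard fact that a $k$-dimensional Euclidean ball of radius $R$ contains an $\epsilon$-net of size at most $(1+2R/\epsilon)^k$.

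### A.2 Proofs of Proposition 1 and Lemma 1

**Proof of Proposition 1.** The row space of $L$ is not a finite union of proper subspaces. It therefore contains a vector $\xi$ outside every source row space, and after scaling, $\xi$ is at distance greater than $1$ from each.

Let $g$ be a probability density whose Fourier transform is supported in the unit ball. Let $F$ be a mean-zero trigonometric polynomial with $|F|\le1$ and mean square above $1-2\delta$, such as a Fejér mean of a square wave. Put

$$P^\pm(dj,y)=\tfrac12\,g(j)\,[1\pm yF(\xi^\top j)]\,dj .$$

Both latent marginals have density $g$. The Fourier transform of $g(j)F(\xi^\top j)$ is supported within distance $1$ of the nonzero integer multiples of $\xi$. It vanishes on every source row space, so the labeled source laws agree.

Since $\xi^\top J$ is a function of $LJ$, we have $\mathbb E[Y\mid LJ]=\pm F(\xi^\top J)$. The Bayes rules are thus opposite. Because $\widehat g$ vanishes at nonzero integer multiples of $\xi$, the expectation $\mathbb EF(\xi^\top J)^2$ equals the mean square of $F$. Hence the Bayes risk $\frac12(1-\mathbb E|F(\xi^\top J)|)$ is below $\delta$. □

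**Proof of Lemma 1.** Identify the space with $\mathbb R^r$ and call the sum $Z$. Then $Z=A(\omega^{(0)})+\gamma Z'$, where $Z'$ has the law of $Z$ and is independent of $\omega^{(0)}$. Let $\xi$ be an independent standard Gaussian vector, and let $h$ denote differential entropy. For $\epsilon>0$,

$$\begin{aligned}I(\omega^{(0)};Z+\epsilon\xi)&=h(Z+\epsilon\xi)-h(\gamma Z'+\epsilon\xi)\\&=h(Z+\epsilon\xi)-h(Z+\epsilon\xi/\gamma)+r\log(1/\gamma).\end{aligned}$$

The entropies are finite because $Z$ is bounded. Adding independent noise cannot decrease entropy, so the right side is at most $r\log(1/\gamma)$. Let $\epsilon\to0$ and use lower semicontinuity of mutual information under weak convergence. □

### A.3 Construction of the Hard Worlds

Assume $\alpha>0$, since otherwise Theorem 1 is trivial. Then $p>d$. Let $\Pi_0$ be $\Pi$ conditioned on $\ker L$ not being an atom of its law.

**Reduction to one hidden dimension.** Let $E$ be a $p\times(d+1)$ standard Gaussian matrix. For fixed $L$, the product $LE$ has rank $d$ almost surely. If $\ker L\ne\ker L'$, the stacked map $(LE,L'E)$ is injective almost surely. By Fubini's theorem, we can fix an injective $E$ for which the first property holds $\Pi$-a.s. and the second holds $\Pi_0\otimes\Pi_0$-a.s.

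We use only worlds supported on the range of $E$, and replace $L$ by $LE$. After a known change of sensor coordinates, we may therefore assume that $p=d+1$, that all subjects have orthonormal rows, and that two independent draws from $\Pi_0$ are jointly injective almost surely.

**Polynomial bumps.** Let $\lambda$ be odd and let $T_\lambda$ be the Chebyshev polynomial. For $|\zeta|\le1/2$, let $\phi_\zeta$ be the probability density on the unit ball of $\mathbb R^{d+1}$ proportional to the Jackson-type kernel

$$\Big(\frac{T_\lambda(\rho)}{\lambda\rho}\Big)^{2d+2},\qquad \rho=\frac{|j-\zeta|}{2}.$$

Since $T_\lambda(\rho)/\rho$ is an even polynomial, this is a polynomial in $j$ of degree below $(2d+2)\lambda$. Integrating along $\ker L$ removes odd powers of the hidden coordinate. What remains is $\sqrt{1-|x|^2}$ times a polynomial in $x$ of no larger degree. Hence, for every subject,

$$\dim\operatorname{span}\{L\phi_\zeta:|\zeta|\le1/2\}\le((2d+2)\lambda)^d.\tag{5}$$

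We have $|T_\lambda(\rho)|=|\sin(\lambda\arcsin\rho)|\le\min\{1,\lambda\rho\}$. In the variable $\xi=\lambda(j-\zeta)$, the kernel converges to $(2\sin(|\xi|/2)/|\xi|)^{2d+2}$ and is dominated by the integrable function $\min\{1,(2/|\xi|)^{2d+2}\}$. Its domain contains $\{|\xi|\le\lambda/2\}$.

Normalize this radial limit, and let $\varphi$ be its $d$-dimensional marginal, which is a bounded density. With $\varphi_\lambda(x)=\lambda^d\varphi(\lambda x)$, dominated convergence gives

$$\sup_{L,\zeta}\|L\phi_\zeta-\varphi_\lambda(\cdot-L\zeta)\|=o(1).\tag{6}$$

**The prior.** Fix $\nu>0$, $\gamma\in(0,1/4)$, and integers $K\ge2$ and $w\ge d+1$. Put

$$N=\lceil\nu\lambda^d\rceil,\qquad D=(2w\lambda)^d,\qquad\mathcal Z=[N]\times[K].$$

Draw *sites* $(\zeta_z)_{z\in\mathcal Z}$ independently and uniformly from the ball of radius $1/2$, and write $\phi_z=\phi_{\zeta_z}$. Independently, draw i.i.d. *layers* $\omega^{(s)}=(k_i^{(s)},y_i^{(s)})_{i\le N}$, $s\ge0$, uniformly from $([K]\times\{\pm1\})^N$. Define

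$$\mu=\frac1{NK}\sum_{z\in\mathcal Z}\phi_z,\qquad P=(1-\gamma)\sum_{s\ge0}\frac{\gamma^s}{N}\sum_{i=1}^N\phi_{(i,k_i^{(s)})}\otimes\delta_{y_i^{(s)}}.\tag{7}$$

Every realization satisfies $P^J\le K\mu$. We omit the superscript for layer $0$ and write $z_i=(i,k_i)$.

**Rounding.** Fix a $1/(w\lambda)$-net of the ball of radius $1/2$ in $\mathbb R^d$ with at most $D$ points. Let $h_L(z)$ be the net point nearest to $L\zeta_z$. The dimension in (5) is also at most $D$. The signal of layer $0$ and its rounded version are

$$W_L=\frac1N\sum_iy_i\,\varphi_\lambda(\cdot-L\zeta_{z_i}),\qquad \widetilde W_L=\frac1N\sum_iy_i\,\varphi_\lambda(\cdot-h_L(z_i)).$$

### A.4 Signal Size and Complexity of Back-Projections

The points $L\zeta_{z_i}$ are i.i.d., and their law does not depend on $L$. Their density is bounded above, and it is bounded below on $\{|x|\le3/8\}$. Thus $\sigma(\nu)=\liminf_\lambda\mathbb E\|W_L\|$ depends only on $d$ and $\nu$.

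**Lemma A.1 (Signal size).**

1. *For $\nu\ge1$, $\sigma(\nu)\ge c\,\nu^{-1/2}$.*
2. *As $\nu\to0$, $\sigma(\nu)\to1$.*
3. *$\mathbb E\|W_L-\widetilde W_L\|\le\epsilon_w\nu^{-1/2}+o(1)$, where $\epsilon_w$ depends only on $d,w$ and tends to $0$ as $w\to\infty$.*

**Proof.** For part 1, let $|x|\le1/4$ and let $\lambda$ be large. Independence and symmetry of the summands give

$$\frac c\nu\le\mathbb EW_L(x)^2\le\frac C\nu,\qquad \mathbb EW_L(x)^4\le3\big(\mathbb EW_L(x)^2\big)^2+\frac{C\lambda^{3d}}{N^3}\le\frac C{\nu^2}.$$

Apply Hölder's inequality in the form $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}(\mathbb EW^4)^{-1/2}$ and integrate over $x$.

For part 2, let $\tau(R)$ be the mass of $\varphi$ outside radius $R$. Truncating each bump at radius $R/\lambda$ changes $W_L$ by at most $\tau(R)$ in norm. A truncated bump meets no other with probability at least $1-C\nu R^d$. Hence

$$\sigma(\nu)\ge(1-\tau(R))(1-C\nu R^d)-\tau(R).$$

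Let $\nu\to0$ and then $R\to\infty$.

For part 3, the contribution from outside the unit ball is $o(1)$. Inside it, Cauchy–Schwarz and independence of the signs give the bound

$$C\sqrt{\lambda^d/N}\,\sup_{|x|\le1/w}\|\varphi-\varphi(\cdot-x)\|_{L^2}.$$

The supremum tends to zero by continuity of translation in $L^2$. □

A *back-projection* is a function on $\mathcal Z$ of the form $z\mapsto\mathbb E_{L\sim\Pi_0}\,g_L(h_L(z))$, where the $g_L$ are jointly measurable and $|g_L|\le1$. The next lemma is the only use of the non-atomicity of $\Pi_0$ after the reduction above.

**Lemma A.2 (A small net for back-projections).** *With probability $1-o(1)$ over the sites, there is a set $\mathcal N\subset[-1,1]^{\mathcal Z}$ with $\log|\mathcal N|=o(N)$ such that every back-projection lies within Euclidean distance $2\sqrt D$ of $\mathcal N$.*

**Proof.** Define the collision matrix $G_{zz'}=\Pi_0\{L:h_L(z)=h_L(z')\}$, whose diagonal entries equal $1$. For $z\ne z'$, the difference $\Delta=\zeta_z-\zeta_{z'}$ has a bounded density on the unit ball, and

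$$\mathbb E\,G_{zz'}^2\le\mathbb E_{L,L'\sim\Pi_0}\,\mathbb P_\Delta\big(|L\Delta|\le2/\lambda,\ |L'\Delta|\le2/\lambda\big).$$

The inner probability is always at most $C\lambda^{-d}$. It is $O(\lambda^{-d-1})$ for each jointly injective pair. Dominated convergence gives $\mathbb EG_{zz'}^2=o(\lambda^{-d})$, and so

$$\mathbb E\|G-I\|_F^2\le(NK)^2\,o(\lambda^{-d})=o(N).$$

Let $\mathcal U$ be the span of the eigenvectors of $G$ with eigenvalue above $2$. Then $\dim\mathcal U\le\|G-I\|_F^2$, which by Markov's inequality is $o(N)$ with probability $1-o(1)$.

For a back-projection $g$ and a unit vector $x\perp\mathcal U$, Cauchy–Schwarz over the at most $D$ net points $b$ gives

$$\langle x,g\rangle\le\mathbb E_L\sum_b\Big|\sum_{z:h_L(z)=b}x_z\Big|\le\sqrt{D\,x^\top Gx}\le\sqrt{2D}.$$

The projection of $g$ onto $\mathcal U$ has norm at most $\sqrt{NK}$. Take a $\sqrt D$-net of the ball of that radius in $\mathcal U$. Its log-size is at most $\dim\mathcal U\cdot\log(1+2\sqrt{NK/D})=o(N)$, and it approximates $g$ within $\sqrt{3D}$. Clipping its elements to $[-1,1]^{\mathcal Z}$ does not increase this distance. □

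### A.5 The Learner Cannot Correlate with the Dominant Layer

**Proposition A.1.** *For each $\gamma\in(0,1/4)$ there is a constant $C_\gamma$ with the following property. Suppose that*

$$\log K\ge C_\gamma,\qquad N/D\ge C_\gamma S_M/\log K .$$

*Under the prior (7), with sources from $\Pi$ and a target from $\Pi_0$, every learner satisfies*

$$\mathbb E\int\widehat f\,\widetilde W_L\le7\gamma\sqrt{D/N}+o(1).$$

**Proof.** Fix sites for which Lemma A.2 holds; the remaining sites contribute $o(1)$. Set

$$t=\gamma\sqrt{D/N},\qquad q=\lceil4\gamma^{-4}\log(1/\gamma)\rceil,\qquad\theta=qt^2,\qquad M'=\lceil\theta^{-1}\log K\rceil .$$

The number $t$ has a positive limit. We may assume $t\le1$, since the claim is otherwise trivial.

**Step 1: Replicating the labels.** Replace every label in every layer by an independent uniform vector in $\{\pm1\}^q$. Using coordinate $a$ in (7) gives a world $P^a$. The $q$ worlds share one latent marginal, and each is distributed as $P$.

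Let $\mathcal G$ consist of all layers and source operators. Given $\mathcal G$, the learner's output $f_L^a$ in world $P^a$ is a function of the target $L$. For $v=(z,y)\in\Omega:=\mathcal Z\times\{\pm1\}^q$, define

$$b_L^a(z)=\int f_L^a(x)\,\varphi_\lambda(x-h_L(z))\,dx,\qquad X_L(v)=t\sum_{a=1}^qy_a\,b_L^a(z).$$

Then $|b_L^a|\le1$, and $b_L^a(z)$ depends on $z$ only through $h_L(z)$. With $\mathbb E_L$ denoting expectation over $L\sim\Pi_0$ for fixed $\mathcal G$, put

$$\overline X=\mathbb E_LX_L,\qquad\kappa=\log\mathbb E_Le^{X_L}\ \ge\ \overline X .$$

Let $v_*=(z_i,y_i)$ be the entry of layer $0$ at an independent uniform index $i$. It is uniform on $\Omega$, and

$$\mathbb E\,\overline X(v_*)=tq\ \mathbb E\int\widehat f\,\widetilde W_L .$$

It therefore suffices to prove $\mathbb E\overline X(v_*)\le7\theta+o(1)$.

**Step 2: A surrogate for $\kappa$ with a short description.** Each $\mathbb E_Lb_L^a$ is a back-projection. Let $g^a\in\mathcal N$ be a nearest point to it, and put

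$$\widetilde X(z,y)=t\sum_ay_ag^a(z),\qquad r(z)=t\sum_a|\mathbb E_Lb_L^a(z)-g^a(z)| .$$

Then $|\overline X-\widetilde X|\le r$ and $\|r\|_2\le2tq\sqrt D$.

For $|x|\le tq$ we have $|e^x-1|\le te^q$. Hence, for each $y$, the function $(e^{\kappa(\cdot,y)}-1)/(te^q)$ is also a back-projection. Let $g_y\in\mathcal N$ be a nearest point to it. Define $\widetilde\kappa(z,y)$ as the logarithm of the point of $[e^{-tq},e^{tq}]$ nearest to $1+te^qg_y(z)$. The logarithm is $e^q$-Lipschitz on this interval, so

$$\|\kappa(\cdot,y)-\widetilde\kappa(\cdot,y)\|_2\le2te^{2q}\sqrt D .$$

Set $\psi=\max\{\widetilde X,\widetilde\kappa\}$. Since $\kappa=\max\{\overline X,\kappa\}$, we have $|\kappa-\psi|\le r+|\kappa-\widetilde\kappa|$. Write $\operatorname{avg}$ for the uniform average over $\Omega$. Substituting $D/N=t^2/\gamma^2$ gives

$$\operatorname{avg}(\kappa-\psi)^2\le\frac{A_\gamma\theta^2}{K},\qquad \overline X-\psi\le r,\qquad\frac1N\sum_zr(z)^2\le\frac{4\theta^2}{\gamma^2},\tag{8}$$

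where $A_\gamma=4(q+e^{2q})^2/(\gamma q)^2$. The function $\psi$ is determined by $\mathcal G$. It belongs to a fixed family $\Psi$ of functions bounded by $tq$, with

$$\log|\Psi|\le(q+2^q)\log|\mathcal N|=o(N).$$

**Step 3: Counting information.** Draw auxiliary targets $L'_1,\dots,L'_{M'}$ independently from $\Pi_0$. Let $O$ consist of all source and auxiliary operators, the labeled source laws in all $q$ worlds, the $M'$ auxiliary marginals, and $\psi$.

Condition on the operators, which are independent of the layers. Each distinct source kernel contributes one marginal and $q$ signed measures. Each auxiliary target contributes one marginal. By (5), each of these measures lies in a known space of dimension at most $D$. By (7), they jointly have the form required in Lemma 1.

Including $\psi$ adds at most $\log|\Psi|$ to the mutual information. Averaging over operators gives

$$I(\omega^{(0)};O)\le\big[(q+1)S_M+M'\big]D\log(1/\gamma)+o(N).\tag{9}$$

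The $N$ entries of $\omega^{(0)}$ are independent, so $I(v_*;O)\le I(\omega^{(0)};O)/N$. Using $M'\le\theta^{-1}\log K+S_M$ and the hypothesis on $N/D$,

$$\frac{I(v_*;O)}{\log K}\le\log(1/\gamma)\Big[\frac{q+2}{C_\gamma}+\frac1{q\gamma^2}\Big]+o(1).\tag{10}$$

**Step 4: A short list.** From $O$ one can run the learner on every auxiliary target in every world, and so compute

$$\widehat X=\frac1{M'}\sum_{m=1}^{M'}X_{L'_m},\qquad\Gamma=\{v\in\Omega:\widehat X(v)>\psi(v)+2\theta\}.$$

Given $\mathcal G$, the summands are i.i.d. Markov's inequality applied to $e^{M'\widehat X(v)}$ gives

$$\mathbb P\big(\widehat X(v)>\kappa(v)+\theta\mid\mathcal G\big)\le e^{-M'\theta}\le1/K.$$

By (8), at most a fraction $A_\gamma/K$ of $\Omega$ satisfies $\kappa>\psi+\theta$. For large $C_\gamma$, it follows that

$$\mathbb E|\Gamma|/|\Omega|\le(A_\gamma+1)/K\le K^{-1/2}.$$

The left side is the probability of $\{v_*\in\Gamma\}$ under the product of the marginal laws of $v_*$ and $O$. Data processing for relative entropy, applied to this event, yields

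$$\mathbb P(v_*\in\Gamma)\le\frac{2\,[I(v_*;O)+\log2]}{\log K}.\tag{11}$$

The auxiliary targets are independent of $(\mathcal G,v_*)$. Chebyshev's inequality therefore gives

$$\mathbb P\big(\overline X(v_*)>\widehat X(v_*)+\theta\big)\le\frac{t^2q^2}{M'\theta^2}\le\frac q{\log K}.\tag{12}$$

Let $\mathcal B=\{\overline X(v_*)>\psi(v_*)+3\theta\}$. This event is contained in the union of the events in (11) and (12). Our choice of $q$ ensures $2\log(1/\gamma)/(q\gamma^2)\le\gamma^2/2$, and the other constant terms in (10)–(12) tend to zero as $C_\gamma$ grows. For large $C_\gamma$,

$$\mathbb P(\mathcal B)\le\gamma^2+o(1).$$

**Step 5: Bounding the correlation.** The indices $z_1,\dots,z_N$ are distinct, so (8) bounds the second moment of $r(z_i)$ by $4\theta^2/\gamma^2$. Splitting on $\mathcal B$ and using Cauchy–Schwarz,

$$\mathbb E\overline X(v_*)\le\mathbb E\psi(v_*)+3\theta+\frac{2\theta}{\gamma}\sqrt{\mathbb P(\mathcal B)}\le\mathbb E\psi(v_*)+5\theta+o(1).$$

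For each fixed $\psi'\in\Psi$, the average $N^{-1}\sum_i\psi'(z_i,y_i)$ has independent bounded terms and mean $\operatorname{avg}\psi'$. Hoeffding's maximal inequality gives

$$\mathbb E\psi(v_*)\le\mathbb E\operatorname{avg}\psi+tq\sqrt{2\log|\Psi|/N}=\mathbb E\operatorname{avg}\psi+o(1).$$

For every $z$, Jensen's inequality gives

$$2^{-q}\sum_y\kappa(z,y)\le\log\mathbb E_L\prod_a\cosh(tb_L^a(z))\le\theta/2 .$$

Together with (8) and $K\ge A_\gamma$, this shows $\operatorname{avg}\psi\le3\theta/2$. Hence $\mathbb E\overline X(v_*)\le7\theta+o(1)$. □

### A.6 Proof of Theorem 1

Let $R^{(K)}$ be the minimax risk over pairs with $P^J\le K\mu$. Such pairs have $\mathrm{KL}(P^J\|\mu)\le\log K$, so $R_M(\Pi,H)\ge R^{(K)}$ whenever $H\ge\log K$.

**Step 1: From correlation to risk.** Write the signed measure of (7) as $V=(1-\gamma)\sum_s\gamma^sV_s$. The $V_s$ are identically distributed. For a target from $\Pi_0$, equation (1) and the triangle inequality give

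$$2\,\mathbb E\ell_{P,L}(\widehat f)\ge(1-3\gamma)\,\mathbb E\|LV_0\|-(1-\gamma)\,\mathbb E\int\widehat f\,d(LV_0).$$

A target comes from $\Pi_0$ with probability $\alpha$, and excess risk is nonnegative otherwise. Apply (6), Lemma A.1(3), and Proposition A.1, and let $\lambda\to\infty$. Under the hypotheses of that proposition,

$$2R^{(K)}\ge\alpha\Big[(1-3\gamma)\sigma(\nu)-\big(7\gamma(2w)^{d/2}+\epsilon_w\big)\nu^{-1/2}\Big].$$

Given $\eta\in(0,1/2)$, choose $w$ large and then $\gamma$ small. Since $N/D\ge\nu/(2w)^d$, there is $C_*=C_*(d,\eta)\ge1$ such that

$$2R^{(K)}\ge\alpha\big[(1-\eta)\sigma(\nu)-\eta\nu^{-1/2}\big]\quad\text{if }\ \log K\ge C_*,\ \ \nu\ge\frac{C_*S_M}{\log K}.\tag{13}$$

**Step 2: Large budgets.** Choose $\eta$ small relative to the constant in Lemma A.1(1), and take $\nu=\max\{1,C_*S_M/\log K\}$. Then

$$R^{(K)}\ge c\,\alpha\min\Big\{1,\sqrt{\log K/S_M}\Big\}\qquad\text{for }K\ge K_0:=\lceil e^{C_*}\rceil ,\tag{14}$$

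where $K_0$ depends only on $d$. Taking $K=\lfloor e^H\rfloor$ proves (2) for finite $H\ge\log K_0$.

For (3), use Lemma A.1(2) to fix $\nu$ with $\sigma(\nu)\ge1-\delta$. Then choose $\eta$ so that the bracket in (13) is at least $1-2\delta$. Since $S_M\ge1$, both conditions in (13) hold with $K=\lfloor e^H\rfloor$ once $H\ge C_{d,\delta}S_M$. Monotonicity in $H$ covers $H=\infty$ in both bounds.

**Step 3: Small budgets.** Given $P^J\le K_0\mu$, define

$$P'=K_0^{-1}P+(\mu-K_0^{-1}P^J)\otimes\mathrm{Unif}\{\pm1\}.$$

This world has latent marginal exactly $\mu$ and signed measure $V/K_0$. Its Oracle information can be computed from that of $(P,\mu)$, and every classifier's excess risk is divided by $K_0$. Hence

$$R_M(\Pi,H)\ge R_M(\Pi,0)\ge R^{(K_0)}/K_0 .$$

With (14), this proves (2) for $H<\log K_0$.

**Step 4: Labeled target trials.** Suppose the learner also receives $n_0$ such trials. Draw $n_0$ independent pairs $(s,i)$ with probabilities $(1-\gamma)\gamma^s/N$, and reveal them together with entry $i$ of layer $s$. These variables allow the trials to be simulated for any target and any of the $q$ worlds.

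Average the learner over this simulation, and add the revealed variables to both $\mathcal G$ and $O$ in A.5. The pairs are independent of the layers and operators, and the entries take at most $(2^qK)^{n_0}$ values. The right side of (9) thus grows by $o(N)$, and the rest of that proof is unchanged. In Step 3 above, trials from $P'_L$ can be simulated from trials from $P_L$, because the other mixture component is known. □

### A.7 Proofs of Theorem 2, Corollary 1, and Theorem 3

Put $B=H+\log2$. The chain rule gives $\mathrm{KL}(P\|Q_0)\le B$.

**Proof of Theorem 2.** Using the known Bayes rule on a repeated kernel and a fair coin otherwise gives $u_M/2$.

For the second bound, let $H<\infty$. By induction, $P\ll Q_m$, so (4) is well defined. Taking logarithms in (4) and integrating against $P$ gives

$$\mathrm{KL}(P\|Q_m)=\mathrm{KL}(P\|Q_{m-1})-\mathrm{KL}\big(P_{L_m}\,\|\,(Q_{m-1})_{L_m}\big).$$

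Introduce an additional source for the analysis and sum over $m\le M+1$. Since $(Q_{m-1},L_m)$ has the law of $(Q_{m-1},L)$,

$$\sum_{m=0}^M\mathbb E\,\mathrm{KL}\big(P_L\,\|\,(Q_m)_L\big)\le B.$$

The Bayes rule of $Q_L$ has excess risk at most $\|P_L-Q_L\|$ under $P_L$. By Pinsker's inequality, this is at most $\sqrt{2\,\mathrm{KL}(P_L\|Q_L)}$. The learner incurs this loss only on an event of probability $u_M$, so Cauchy–Schwarz completes the proof. □

**Proof of Corollary 1.** The risk statements follow from Theorems 1 and 2, using $u_M=1$ and $S_M=M$ in the diffuse case and $u_M\to\alpha$, $S_M/M\to\alpha$ in general.

For a diffuse population, Theorem 2 shows that $\lceil 2B/\varepsilon^2\rceil$ subjects suffice. If $\varepsilon<c_d$, necessity follows from (2). If $c_d\le\varepsilon\le1/4$, apply (3) with $\delta=1/8$. It forces $M\ge\max\{1,H/C_{d,1/8}\}$, which has the required order. □

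**Proof of Theorem 3.** Let $\mathcal T=\{(x,y)\mapsto\pm yf(x):f\in\mathcal F\}$, write $Qg=\int g\,dQ$, and put

$$\Delta(Q,L)=\sup_{g\in\mathcal T}(P_L-Q_L)g .$$

At source $m$, with empirical law $\widehat P_m$, choose $g_m\in\mathcal T$ maximizing $(\widehat P_m-(Q_{m-1})_{L_m})g$ to within $n^{-1/2}$. Set

$$F_m(j,y)=\int g_m(x,y)\,L_m(dx\mid j),\qquad dQ_m\propto e^{\beta F_m}\,dQ_{m-1},\qquad\beta=\sqrt{2B/M}.$$

Since $|F_m|\le1$, Hoeffding's lemma gives

$$\mathrm{KL}(P\|Q_m)\le\mathrm{KL}(P\|Q_{m-1})-\beta(P-Q_{m-1})F_m+\beta^2/2 .$$

Summing yields $M^{-1}\sum_m(P-Q_{m-1})F_m\le\sqrt{2B/M}$. The choice of $g_m$ also gives

$$\Delta(Q_{m-1},L_m)\le(P-Q_{m-1})F_m+2\sup_{g\in\mathcal T}|(\widehat P_m-P_{L_m})g|+n^{-1/2}.$$

For a class of sets of VC dimension $v$, the expected uniform deviation of $n$-sample frequencies is at most $C\sqrt{v/n}$ (Vershynin, 2018, Section 8.3). Apply this to the error sets of $\mathcal F$. Since $(Q_{m-1},L_m)$ has the law of $(Q_{m-1},L)$, a uniform index $m\in[M]$ satisfies

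$$\mathbb E\,\Delta(Q_{m-1},L)\le\sqrt{2B/M}+C\sqrt{v/n}.$$

Output a member of $\mathcal F$ minimizing risk under $(Q_{m-1})_L$ to within $n^{-1/2}$. On $\mathcal F$, risks under this law and under $P_L$ differ by at most $\Delta(Q_{m-1},L)/2$. The excess risk relative to $\mathcal F$ is therefore at most $\Delta(Q_{m-1},L)+n^{-1/2}$, which proves the bound. □
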